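# Affine Scaling with Fixed Step Size Is Not Polynomial, Even from the Analytic Center

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Removing the projective transformation from Karmarkar's algorithm leaves the affine scaling method of Dikin. We show that this method is not polynomial for any fixed step size, even when it starts at the analytic center. For each large $n$ we construct a linear program, of bit length polynomial in $n$, on which the objective gap is initially at most $2^{\mathrm{poly}(n)}$ and stays at least 1 for $2^n$ steps. The bound holds in exact arithmetic for every step rule that moves at least $1/n$ in the local norm and at most a fraction $1-1/n$ of the way to the boundary. It therefore covers both the short-step and the long-step method. Some lower bound on the step is necessary: from the analytic center, steps of a suitable inverse-polynomial length give a polynomial number of iterations.

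## 0. Comments on the Result

### 0.1 Is the Projective Transformation Needed?

Karmarkar [1] begins with a simple iteration: inscribe an ellipsoid around the current point, optimize over it, and repeat. He obtains a polynomial bound by adding a projective transformation. Barnes [2] and Vanderbei, Meketon and Freedman [3] soon removed the transformation, rediscovering a method of Dikin [4]. This affine variant was used in early implementations [5]. Whether it is polynomial when started, like Karmarkar's algorithm, from a central point has to our knowledge remained open.

We show that it is not. In terms of the input length $L$, the number of steps can be $2^{L^c}$ for an absolute constant $c>0$.

### 0.2 Earlier Work

Tsuchiya and Muramatsu [6] proved convergence for steps of at most $2/3$ of the way to the boundary. Mascarenhas [7] showed that the fraction $0.999$ can lead to a non-optimal point from a special start. Our bound includes the convergent range.

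The closest result is that of Megiddo and Shub [8]. They showed that the method follows the edges of a Klee–Minty cube [9] if it starts sufficiently near the boundary. This does not address a central start, from which the continuous trajectory is the central path [10].

The exponential bounds for path-following methods in [11, 12] use data of exponential bit length, and the bent central paths of [13] use exponentially many constraints. Our programs have polynomial size in both respects.

### 0.3 Borrowed Ideas

We use the Klee–Minty cube, the gradient coordinates of Bayer and Lagarias [10], and repeated constraints to place the center, as in [13]. That curved boundaries can trap interior methods is known from Powell [14] and Muramatsu [15]. The idea of letting the fast part of a counter keep postponing its slow part comes from lower bounds for pivot rules [16]. Here the postponement is produced by the discretization error of the method.

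## 1. Informal Outline

### 1.1 Charges

Call the reciprocal of a slack its *charge*. Near a vertex, each nearly tight constraint gains or loses charge at a rate equal to its dual multiplier. When a constraint with a negative multiplier runs out of charge, the iterate leaves it and crosses an edge. Affine scaling thus acts as a pivot rule driven by timers.

On a Klee–Minty cube we would like the high bits to wait while the low bits count. But the time scale can grow by a constant factor at every pivot, so an initial charge of polynomial bit length need not last. The high bits must be recharged.

### 1.2 Gaining Charge from the Error

A finite step adds a nonnegative second-order term to every charge. We replace each facet of the cube by a bundle of nearly parallel facets. When an auxiliary variable sweeps the iterate across the bundle, the charge passes from facet to facet and grows slightly at each transfer.

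The lowest bit drives a bank of delays, which causes many such sweeps. A bundle with a very large charge is no longer swept, so the growth saturates. We give higher bits higher saturation levels. The bits then change in the order of a binary counter.

### 1.3 Leaving the Center

One more bundle, the *starter*, is swept only once. It turns a polynomial initial charge into an exponential one. While this charge runs down, the rest of the program is pressed against its initial vertex.

## 2. The Algorithm and the Program

### 2.1 Description of the Algorithm

Consider

$$\text{minimize } c^Ty\quad\text{subject to } x=Ay-b\ge0,$$

with $N$ constraints, $c\neq0$, and a bounded feasible region with nonempty interior. The *gap* at $y$ is $c^Ty$ minus the optimal value. The *analytic center* maximizes $\sum_k\ln x_k$.

Let $X=\operatorname{diag}(x)$. The *local norm* of a displacement $\Delta y$ is $\|X^{-1}A\Delta y\|_2$, and every displacement of local norm at most 1 is feasible. Let $s$ minimize $\|Xs\|_2$ subject to $A^Ts=c$. A step with parameter $\tau>0$ is

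$$y^+=y-\tau(A^TX^{-2}A)^{-1}c,\qquad x_k^+=x_k(1-u_k),\qquad u=\tau Xs .$$

In the slack variables this is the usual primal affine scaling method. We call the step *$n$-admissible* if

$$\|u\|_2\ge 1/n,\qquad \max_k u_k\le 1-1/n .$$

The short-step rule $\|u\|_2=\alpha$, the long-step rule $\max_ku_k=\alpha$ and the rule $\|u\|_\infty=\alpha$ are admissible whenever $1/n\le\alpha\le1-1/n$. The rule may change from step to step.

Write $w_k=1/x_k$ for the charges. Direct calculation gives

$$w_k^+=w_k+\frac{\tau s_k}{1-u_k}=w_k+\tau s_k+\frac{(\tau s_k)^2}{w_k(1-u_k)},\tag{1}$$

$$\tau s_k=-w_k^2\,\Delta x_k,\qquad c^Ty-c^Ty^+=\|u\|_2^2/\tau .\tag{2}$$

### 2.2 Definition of the Program

Throughout, $n$ is sufficiently large. Put

$$m=n^{16},\quad p=n^{25},\quad Z=p^5,\quad J=2^{n^2},\quad \Gamma=J^4,$$

$$\Lambda=\Gamma^{m+1},\quad K_i=\Lambda^{4i},\quad D=2^{n^{20}},\quad H=D^{30}.$$

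The variables are $z_0,\dots,z_n$, $h_1,\dots,h_n$, $e_1,\dots,e_m$, $v$, $g$ and $\zeta$. Define the linear forms

$$\bar h=\Lambda^{-3}\sum_i h_i,\qquad F_{\rm slow}=v+\sum_r\Gamma^re_r+\bar h,\qquad F_{\rm fast}=\Lambda\Big(v-\sum_re_r+\bar h\Big),$$

$$z_{-1}=\tfrac12(F_{\rm slow}-F_{\rm fast}),\qquad a=\sum_{i=0}^n\frac{z_i-z_{-1}}{4^{i+1}},$$

$$c_0=4^{n+1}a+F_{\rm slow},\qquad c_1=-z_n+\tfrac12(F_{\rm slow}+F_{\rm fast}).$$

Let $\ell_l(h)=2lh-l^2$ and $\delta_i=1/(2K_i\Lambda^3)$. The following slacks must be nonnegative.

| Element | Lower side | Upper side |
|---|---|---|
| pacer | $v$ | $\Lambda^{-2}-v$ |
| delay $r$, $1\le r\le m$ | $e_r$ | $\Lambda^{-2}-2(-1)^r\bar h-e_r$ |
| bit $0$ | $z_0-z_{-1}$ | $4-z_{-1}-z_0$ |
| bit $i\ge1$, for $0\le l\le m$ | $z_i-z_{i-1}-\delta_i\ell_l(h_i)$ | $4^{i+1}-z_{i-1}-z_i-\delta_i\ell_l(h_i)$ |
| starter | $\zeta-\ell_l(g)$, for $-1\le l\le p$ | $J(Z-\zeta)-(c_1-c_0)$ |

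Each bit $i\ge1$ also has two *stops*, with slacks $\Lambda^{-3}(h_i+1)$ and $\Lambda^{-3}(m+1-h_i)$. We give them the indices $-1$ and $m+1$. The starter has one stop, with slack $p+1-g$ and index $p+1$. Finally, each of the redundant constraints $\zeta\le2Z$ and $a\le2n$ is included $Z^2$ times.

The program $\mathcal P_n$ is to minimize $-Hg-J\zeta+c_0$. It can be written down in time polynomial in $n$. Its feasible region is bounded, has an interior, and contains the origin. On this region

$$|F_{\rm slow}|,\ |F_{\rm fast}|\le8^{-n},\qquad z_{-1}\le z_i\le4^{i+1}+8^{-n},\qquad a\ge0,\qquad\zeta\ge0 .$$

## 3. The Underlying Counter

We state the theorems from the top down. They are proved in Section 4 in the opposite order.

### 3.1 The Main Statement

**Theorem 1.** Let $n$ be sufficiently large. Start affine scaling on $\mathcal P_n$ at the analytic center, or at any point within distance $1/2$ of it in the local norm of the center. If all steps are $n$-admissible, each of the first $2^n$ iterates has gap at least 1. The initial gap is at most $2^{31n^{20}}$.

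Fix such a run and **discard everything after its first $2^n$ steps**. Statements that an event occurs by a certain time assume that this truncated run lasts long enough. A *stretch* is a sequence of consecutive steps.

### 3.2 Sides, Positions and Rates

At each iterate we declare every element *low* or *high*, meaning that it is on its lower or upper side.

- The pacer or a delay is low if its lower slack is at most its upper slack.
- Bit $i$ is low if $z_i\le4^{i+1}/2$.
- The starter is low if $\zeta\le Z/2$.

The *position* of bit $i\ge1$ is $\lfloor h_i\rfloor\in\{-1,\dots,m\}$. That of a low starter is $\max(-1,\lfloor g\rfloor)$.

We associate a basis $B$ with the iterate. The pacer, the delays and bit 0 each contribute the constraint of their current side. An element at position $k$ contributes the constraints with indices $k,k+1$, taken from its current side and its stops. A high starter contributes its upper constraint and its stop. Let $s^B$ be the solution of $A^Ts=c$ supported on $B$. It is found by substitution in the following order.

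**The starter.** If it is low, its lower multipliers sum to $-J$, and the objective left for the other elements is $c_0$. If it is high, its upper constraint has multiplier 1, its stop has multiplier $H$, and the objective left is $c_1$.

**The bits.** Let $S_i$ be the sum of the multipliers on the current side of bit $i$. If the starter and all bits are low, then $1\le S_i\le4^{n+1}$. If the starter is high, then with $S_{n+1}=-1$,

$$S_i=S_{i+1}\ \text{ if bit $i$ is low},\qquad S_i=-S_{i+1}\ \text{ if bit $i$ is high}.$$

Theorem 4 shows that no other case occurs. With the starter high, the *counter value* is $\sum_i2^i(1+S_i)/2$. Changing the side of the lowest bit with $S_i=-1$ increases it by 1.

**The pacer and delays.** Call a step *fast* if the starter is high and $S_0=-1$, and *slow* otherwise. The objective now left is $F_{\rm fast}$ or $F_{\rm slow}$ accordingly. Put $\pi=\Lambda$ in a fast step and $\pi=1$ in a slow step.

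The *duration* of a step is $\Delta T=\pi\tau$, and the *time* $T$ is the total duration of the preceding steps. The *rate* of constraint $k$ is $s^B_k/\pi$, so that $\tau s_k^B$ is rate times duration. Constraints outside $B$ have rate 0. Inside $B$ the rates are:

| | lower | upper |
|---|---|---|
| pacer | $1$ | $-1$ |
| delay $r$, fast step | $-1$ | $1$ |
| delay $r$, slow step | $\Gamma^r$ | $-\Gamma^r$ |

**The bundles.** What remains of the objective is $\pi\sigma\bar h$, where the *signal* is

$$\sigma=1+2\sum_{r\text{ high}}(-1)^r\ \ \text{(fast)},\qquad \sigma=1-2\sum_{r\text{ high}}(-\Gamma)^r\ \ \text{(slow)}.$$

Thus $1\le|\sigma|\le\Lambda$. The rates $\rho_l$ of the constraints of bit $i$ are

$$\begin{array}{lll}
\text{position }-1:&\rho_{-1}=\sigma,&\rho_0=S_i/\pi,\\
\text{position }0\le k<m:&\rho_k=K_i\sigma+(k+1)S_i/\pi,&\rho_{k+1}=-K_i\sigma-kS_i/\pi,\\
\text{position }m:&\rho_m=S_i/\pi,&\rho_{m+1}=-\sigma-mS_i/(\pi K_i).
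\end{array}\tag{3}$$

Wherever both terms appear, the term in $S_i$ is at most half the term in $\sigma$ in absolute value.

### 3.3 One Round

A step is *major* if $\tau\ge D^2$ and *minor* otherwise. The *charge of a bit* is the sum of the charges on its current side, stops excluded. A major step beginning at time $t\ge D^9$ is *ready* if the starter is high, $S_0=-1$, and:

- **(R1)** every bit has charge at least $t/4$, except possibly one bit with $S_i=1$;
- **(R2)** the lower constraint of each delay $r$ has charge at least $\Gamma^rt/2$;
- **(R3)** every stop of a bit has charge at most $5nt$.

**Theorem 2.** A ready step with counter value $q<2^n-2$ is followed, at least $m$ steps later, by a ready step with value $q+2$, unless the run ends first. Bit $n$ stays low in the meantime.

The main part of a round is the recharging.

**Theorem 3.** After a ready step at time $t$, no bit changes side while $T\le\Lambda t/5$. If the run passes time $\Lambda t/100$, then by that time it has begun at least $m$ further steps, and every bit $j\ge1$ with $S_j=-1$ has at some iterate had charge at least $K_jt$.

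### 3.4 The Start

**Theorem 4.** All bits stay low until the first major step with the starter high. That step, if it occurs, is ready with counter value 0, and the starter stays high afterwards.

## 4. Analysis of the Run

### 4.1 The Initial Point and the Error Terms

Let $x^c$ be the slack vector of the center. Then $\sum_kx_k/x_k^c=N$ for every feasible slack vector $x$. Apply this at the origin. At most $2p$ constraints are not repeated, so at the center

$$Z^2\Big(\frac{\zeta}{2Z}+\frac a{2n}\Big)\le2p .$$

A nonnegative affine function at most doubles within local distance 1. Hence the initial point has $a\le1/10$ and $\zeta<1$, and so $|g|<1$.

Stationarity in $\zeta$ shows that the lower charges of the starter sum to at least $Z/2$ at the center, hence to at least $Z/3$ initially. Every initial slack is at least $1/(2N)$ times its maximum over the region.

The objective decreases at each step, and its terms other than $-Hg$ vary by at most $D$. Hence

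$$\Delta g\ge-D/H\ \text{ in each step},\qquad g\ge-2,\qquad \sum|\Delta g|\le2p.\tag{4}$$

Call a quantity *moderate* if it is $2^{O(n^{19})}$. A product of boundedly many moderate quantities is less than $D$. The numbers $N,2^n,K_n$, the entries of $A$, the slacks and the initial charges are moderate. By the substitution in Section 3.2, so are the entries of $A_B^{-1}$ and the basic multipliers outside the starter.

Charges outside $B$ are moderate too. For the opposite side of an element, for stops and for the repeated constraints, this follows from the definitions and (4). Within a bundle it follows from

$$\max(\ell_k(h),\ell_{k+1}(h))-\ell_l(h)\ge1\qquad(k\le h\le k+1,\ l\ne k,k+1),$$

where one compares with index $k$ if $l<k$ and with $k+1$ if $l>k+1$. In particular, starter constraints outside $B$ have charge at most 1.

**Lemma 4.1.** Let $\Theta$ be a combination of charges with coefficients in $[0,K_n]$. Define its rate $\rho$ as the same combination of rates.

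(a) If none of its constraints is in $B$, then $\Theta\le D$.

(b) In each step $|\tau s_k-\tau s_k^B|\le D$ for every $k$. Over any stretch,
$$\Theta_{\rm end}\ge\Theta_{\rm start}+\sum\rho\,\Delta T-D .$$
Moreover $\Theta_{\rm end}\le\Theta_{\rm start}+n\sum\rho^+\Delta T+D$, where $\rho^+$ is formed from the positive parts of the rates.

(c) All minor steps together have duration at most $D^3$. If $\Theta$ does not involve the starter, they change it by at most $D^3$ in total absolute value.

(d) Suppose a stretch begins with a major step having $\pi\rho\ge1/2$, and $\rho\ge0$ throughout. Then some constraint of $\Theta$ is in $B$ throughout. We say that $\Theta$ is *latched*.

(e) A constraint whose rate has never been positive cannot have rate at most $-1$ in a major step.

*Proof.* Part (a) was just shown. By (2), $\tau s_k$ is moderate for $k\notin B$. Since $A^T(s-s^B)=0$, the sum of $\|\tau(s-s^B)\|_1$ over the run is moderate. By (1) and admissibility,

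$$\tau s_k\le\Delta w_k\le n\max(\tau s_k,0).$$

This gives (b) and (c). In (d), we have $\Theta\ge D^2/2-D>D$ after the first step, and (a) applies. In (e), the charge is still moderate. Hence $\tau s_k$ is moderate by (2), whereas $\tau|s_k^B|\ge D^2$. ∎

By (a), an element cannot be on one side while the other side has charge above $D$. We use this repeatedly.

### 4.2 Proof of Theorem 4

**The starter acquires a large charge.** Let $W$ and $S$ be the sums of $w_l$ and of $s_l$ over the lower side of the starter. Consider the initial stretch of steps that begin with

$$Z/4\le W<D^{10},\qquad g<p .$$

The starter is low in these steps. The dual equation for $g$ is

$$H=2\sum_l l\,s_l+s_{\rm stop}.\tag{5}$$

By (2) it gives $\tau H\le D^{21}$. Thus $\sum\tau J\le1$ over the stretch.

Put $f=c_1-c_0$, which varies by at most $5^n$. Let $w_U$ be the charge of the upper constraint of the starter, and let $\beta=J^2w_U^2\le1$ and $\beta'=Z^2/(2Z-\zeta)^2\le1$. By (2), the dual equation for $\zeta$ reads

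$$-\sum_lw_l^2(\Delta\zeta-2l\Delta g)=\tau S=-\tau J+\beta(\Delta\zeta+\Delta f/J)+\beta'\Delta\zeta .$$

As $\sum w_l^2\ge1$, solving for $\Delta\zeta$ gives $|\Delta\zeta|\le2p|\Delta g|+|\Delta f|/J+\tau J$. With (4),

$$\sum|\Delta\zeta|\le5p^2,\qquad\sum|\tau S|\le11p^2 .$$

Let $\widehat W$ be $W$ plus the sum of $|\tau S|$ over the preceding steps. By (1), $\widehat W$ is nondecreasing. Hence $W\ge Z/3-11p^2\ge Z/4$ and $\widehat W\le2W$, also at the end of the stretch.

Suppose the stretch ends with $g\ge p$ and $W<D^{10}$. For $1\le k<p$, take the first iterate with $\sum_{l>k}w_l\ge W/(4n)$. It exists and is not the initial iterate. A charge grows by a factor at most $n$ in one step, so this sum is at most $W/2$ there. Charges outside $B$ are at most 1. The position must therefore be $k$, with

$$w_k\ge W/3,\qquad w_{k+1}\ge W/(5n).$$

In particular these iterates are distinct and belong to the stretch.

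The two basic multipliers of the starter have absolute value at most $H$. By the minimality of $s$,

$$\|Xs\|_2\le\|Xs^B\|_2\le6nH/W,\qquad\text{so}\qquad \tau H\ge W/(6n^2).$$

For the other lower constraints and the stop, $|\tau s_l|\le|\Delta x_l|\le9p^2$. So (5) gives $2\tau s_{k+1}\ge\tau H-O(p^4)$, whence $\tau s_{k+1}\ge W/(13n^2)$. By the last term of (1), this step multiplies $\widehat W$ by at least $1+1/(338n^4)$.

There are $p-1$ such steps, and $(1+1/(338n^4))^{p-1}>2D^{10}$. This is a contradiction.

Thus $W$ reaches $D^{10}$ before the starter is ever high. Its rate is $-J$ while the starter is low, so the starter is not high before time $D^9$.

**The bits stay low.** Let $G$ be the matrix $A^TX^{-2}A$ formed from the constraints not involving $g,\zeta$. The variables other than $g,\zeta$ move by $-\tau G^{-1}(c_0+s_Uf)$. The $G^{-1}$-norms of $c_0$ and $f$ are bounded by their ranges, hence by $5^n$. While the starter is low, (2) gives $|\tau s_U|\le1/J$.

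So $c_0$ increases by at most $50^n/J<1$ up to the first iterate with the starter high. Initially $c_0\le4^{n+1}/10+1$, while a high bit forces $c_0\ge4^{n+1}/2-1$. All bits are therefore low up to that iterate.

**Readiness.** Up to that iterate the delays are low in every major step, by Lemma 4.1(e). Each bit gains charge at rate at least 1. Delay $r$ gains charge at rate $\Gamma^r$ in the major steps.

From then until the first major step with the starter high, these rates can fail only in minor steps. Since $T\ge D^9$, Lemma 4.1(a)–(c) shows inductively that all bits and delays remain low, and that (R1) and (R2) hold. The signal is 1 in every earlier major step, which gives (R3). All bits are low, so the counter value is 0. Finally, this major step latches the upper constraint of the starter. ∎

### 4.3 Four Lemmas on Time

**Lemma 4.2.** Every step satisfies $T^+\le2n\max(T,D^3)$. In particular, $T\le2^{3^n}$ throughout the run.

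*Proof.* For minor steps use Lemma 4.1(c). In a major step the pacer is low, by Lemma 4.1(e). Its lower constraint has charge $w\le nT+2D$, and $\Delta T-D\le\tau s<w$ because $u<1$. ∎

**Lemma 4.3.** Let $1/\Lambda\le b\le K_n$ and $R\ge D^8$. Suppose a stretch begins with $T\le R$, and a constraint outside the starter has initial charge at most $bR$ and rate at most $-b$ in all major steps of the stretch. Then the stretch ends with $T\le JR$.

*Proof.* We may assume $R\le2^{3^n}$. Call a step *large* if $\Delta T>4R$. Every major step decreases the charge, and by (1) it satisfies $w^+\le w^2/|\tau s|\le2w^2/(b\Delta T)$.

Let $\omega_j$ be the value of $w/(bR)$ at the $j$th large step, and let $\epsilon=D^3/(bR)$. By Lemma 4.1(c),

$$\omega_1\le1+\epsilon,\qquad\omega_{j+1}\le\omega_j^2/2+\epsilon .$$

Hence $\omega_{2n+3}\le2\epsilon$, that is, $w\le2D^3$. Then (2) forces $\Delta T\le D^7$, so that step would not be large. There are thus at most $2n+2$ large steps. By Lemma 4.2 the final time is at most $(2n)^{2n+2}(1+2^{n+2})R\le JR$. ∎

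**Lemma 4.4.** Suppose that in a stretch the signal has constant sign and bit $i\ge1$ is on the same side in all major steps. Along the major steps, its position is nondecreasing if $\sigma<0$ and nonincreasing if $\sigma>0$.

*Proof.* For $\sigma<0$ and $0\le k\le m$, form from that side and the stop with index $m+1$ the combination

$$\Theta=\sum_{l=k+1}^m(l-k)w_l+K_iw_{m+1}.$$

By (3), its rate is $-K_i\sigma-kS_i/\pi\ge K_i/2$ when the bit is on that side at a position at least $k$. Its rate is nonnegative in every other case. A major step at position $k$ therefore latches $\Theta$, which excludes positions below $k$.

For $\sigma>0$, use $\sum_{l=0}^k(k+1-l)w_l+K_iw_{-1}$. ∎

The next lemma shows that time cannot pass in very small steps only. Such steps would make the second-order term in (1) useless.

**Lemma 4.5.** For each basis $B$ with the starter high and each $\eta>0$, the major steps with basis $B$ and duration at most $\eta$ have total duration $O(n\sqrt m\,\eta)$.

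*Proof.* The factor $\pi$ is fixed by $B$. It suffices to show that, for each $\theta\le2^{3^n}$, there are $O(n\sqrt m)$ major steps with basis $B$ and $\theta/2<\tau\le\theta$.

Let $d\le2m$ be the number of variables and let $Q=\sum_ks_k^Bx_k$. This differs from the objective by a constant, so it never increases. Every basic multiplier has absolute value at least $1/2$. Hence $|s_k^B|\le2|s_k|$ in the steps being counted, and $\tau|Q|\le2\sqrt d\,\|u\|_2$.

By (2), each such step decreases $\xi=\theta Q/(8d)$ by at least

$$\max(\lambda^2,\xi^2),\qquad\lambda=\frac1{n\sqrt{8d}} .$$

There are $O(1/\lambda)$ such steps with $|\xi|\le\lambda$. While $\xi>\lambda$, each step makes $\xi$ nonpositive or increases $1/\xi$ by at least 1. While $-1\le\xi<-\lambda$, each step decreases $1/|\xi|$ by at least $1/2$. These ranges also contribute $O(1/\lambda)$ steps.

Once $\xi<-1$, we have $|\xi^+|\ge|\xi|+\xi^2$. Since $|\xi|\le2^{4^n}$, this happens $O(n)$ times. ∎

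### 4.4 Proof of Theorem 3

Bits with $S_i=1$ are latched by the ready step. The other bits have charge at least $t/4$ and rate $-1/\Lambda$. So no bit changes side, and all steps are fast, while $T\le\Lambda t/5$.

**The delays rise in order.** The lower charge of delay $r$ is between $\Gamma^rt/2$ and $2n\Gamma^rt$, by (R2) and Lemma 4.1(b). The delay is therefore low while $T\le\Gamma^rt/3$. By Lemma 4.3, the first major step in which it is high begins at a time $T_r$ with

$$\Gamma^rt/3<T_r\le2nJ\Gamma^rt .$$

That step latches its upper constraint. Hence $T_1<\dots<T_m\le\Lambda t/100$, which proves the assertion about the number of steps.

For $1\le r<m$, let *sweep $r$* consist of the steps beginning in $[T_r,T_{r+1})$. Its *early part* consists of those beginning by time $\Gamma^{r+1}t/3$. The signal is $(-1)^r$ in every major step of the sweep and in every step of its early part. By (R3), all stops of bits have charge at most $6nT$ up to time $T_m$.

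Fix $j\ge1$ with $S_j=-1$. Write $W$ for its charge and $K=K_j$. Suppose, for a contradiction, that $W<Kt$ up to time $T_m$.

**Each sweep crosses the bundle.** We describe $\sigma=-1$; the other sign is symmetric. By Lemma 4.4, the position is nondecreasing along the major steps of the early part.

Major steps at position $-1$ end by time $12nJT_r$, by Lemma 4.3 applied to the stop. At a position $0\le k<m$, constraint $k+1$ has rate at least $K/2$, and its charge stays below $Kt$. The major steps at that position thus have total duration at most $3t$.

Consequently a major step at position $m$ begins by time $J^3\Gamma^rt$. The stop there gains charge at least $t$ in the rest of the early part. It can lose charge only in minor steps before $T_{r+1}$, so the next sweep begins at that stop. Thus each of the sweeps $2,\dots,m-1$ goes from one stop to the other within its early part.

**Each crossing multiplies the charge.** Let $\widehat W$ be $W$ plus the accumulated value of $|\tau\sum_ls_l|$ since time $t$, where the sum is over the current side of bit $j$. The added quantity is at most $t/100+D$. By (1), $\widehat W$ is nondecreasing, and

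$$t/4\le\widehat W\le2W .$$

Fix one crossing. For $0\le k<m$, let *window $k$* be its set of major steps at position $k$.

The sum $\sum_{l=k+1}^mw_l$ is at most $D$ at the start of the sweep. It has no positive rate in major steps at positions below $k$. At the first major step at a position above $k$, it is at least $W-D$. By Lemma 4.1(b),(c), the window is nonempty. If $V$ is the value of $\widehat W$ at its first step, the same bounds give

$$K\sum_{\text{window }k}\Delta T\ge\frac V{5n}.\tag{6}$$

Along the major steps of the crossing, all sides are fixed and all $n$ positions are monotone. At most $n(m+1)+1\le2nm$ bases occur. Different windows use different bases, so at least $m/2$ windows use at most $4n$ bases each.

Consider such a window, and put

$$\eta=\frac{c'V}{Kn^3\sqrt m}$$

for a small absolute constant $c'>0$. By Lemma 4.5, steps of duration at most $\eta$ contribute at most half of the right side of (6).

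In each of the other steps, $\tau s_{k+1}\ge K\Delta T/3$. Either $\widehat W$ reaches $2V$ in the window, or $w_{k+1}\le2V$ throughout it. In the second case, the last term of (1) increases $\widehat W$ by at least

$$\sum_{\Delta T>\eta}\frac{(K\Delta T/3)^2}{2V}\ \ge\ \frac{K\eta}{18V}\cdot\frac V{10n}\ =\ \Omega\Big(\frac V{n^4\sqrt m}\Big).$$

There are at least $(m-2)m/2$ such windows in all. So $\ln\widehat W$ increases by $\Omega(m^{3/2}/n^4)=\Omega(n^{20})$. But $\widehat W$ lies between $t/4$ and $2Kt$, and $\ln(8K)=O(n^{19})$. This contradiction proves the theorem. ∎

### 4.5 Proof of Theorem 2

Let the ready step begin at time $t$. Let $i\ge1$ be the least index with $S_i=-1$. Since $q$ is even and $q<2^n-2$, we have $i<n$.

By Theorem 3, after time $\Lambda t/100$ each bit $j\ge1$ with $S_j=-1$ has charge at least

$$K_jt-T-D\tag{7}$$

on its original side. A bit with $S_j=1$ stays latched as long as no higher bit changes side. So no bit $j\ge1$ changes side while $T\le K_it/2$. Note that $K_i\ge\Lambda^4$.

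**Bit 0 changes and the delays reset.** At time $t$, bit 0 has charge at most $n4^{n+1}t+2D\le Jt$, and its rate is $-1/\Lambda$. By Lemma 4.3, a major step with bit 0 on the other side begins by time $J^2\Lambda t$. This step latches it. The steps are now slow, and $S_j=1$ for all $j<i$.

The upper constraints of the delays have charge at most $2nT$. By Lemma 4.3, every delay is latched low by a step beginning before time $\Lambda^2t$. From then on $\sigma=1$.

**The other elements hold.** Consider the steps from there to the first major step with bit $i$ on the other side, but only while $T\le K_{i+1}t/2$. Bits above $i$ keep their sides, by (7) and latching. The rates of the lower bits and of the delays can change only in minor steps, and only after time $K_it/2$.

By Lemma 4.1, each bit with $S_j=1$ in the major steps has charge at least

$$T-\Lambda^2t-3D^3,\tag{8}$$

and delay $r$ has lower charge at least $\Gamma^r$ times this amount. These elements therefore keep their sides. The signal stays 1 in every step, fast or slow.

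Since $|\sigma|\le\Lambda$ at all earlier times, we have $\sum|\sigma|\Delta T\le2T$ once $T\ge\Lambda^3t$. By (3) and Lemma 4.1(b), from then on

$$\text{each stop of a bit has charge}\le5nT,\qquad\text{each other constraint of bit $i$ has charge}\le5nK_iT.\tag{9}$$

**Bit $i$ changes.** Begin at the first iterate with $T\ge\Lambda^3t$. There $T\le2n\Lambda^3t$. By Lemma 4.4, the position of bit $i$ is nonincreasing along major steps.

At a position $k\ge0$, constraint $k+1$ has rate at most $-K_i/2$, or at most $-1/2$ if it is the stop. By (9) and Lemma 4.3, the stay at this position multiplies $T$ by at most $10nJ$. At position $-1$, constraint 0 has rate $-1$, and the stay multiplies $T$ by at most $5nK_iJ$.

The first major step with bit $i$ on the other side therefore begins at a time $t'$ with

$$K_it/2\le t'\le2n\Lambda^3(10nJ)^{m+2}K_it\le K_{i+1}t/10 .$$

In particular, the cutoff $K_{i+1}t/2$ was not reached.

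This step has $S_0=-1$, $S_i=1$ and counter value $q+2$. Conditions (R1) and (R2) follow from (7) and (8), with bit $i$ as the exception, and (R3) follows from (9). Theorem 3 gives the number of steps. ∎

### 4.6 Proof of Theorem 1

By Theorems 4 and 2, bit $n$ stays low at least until a ready step with counter value $2^n-2$. Reaching such a step takes at least $m(2^{n-1}-1)>2^n$ steps. So bit $n$ is low throughout the run.

The upper constraint and the stop of the starter then give

$$-Hg-J\zeta+c_0\ \ge\ -H(p+1)-JZ+c_1\ \ge\ -H(p+1)-JZ-4^{n+1}/2-1 .$$

For comparison, take $z_n=4^{n+1}$ and $g=p+1$, choose $\zeta$ to make the upper constraint of the starter tight, and set all other variables to 0. This point is feasible and has objective value $-H(p+1)-JZ-4^{n+1}$. The gap is therefore at least 1. The range of the objective is at most $D^{31}$. ∎

## 5. A Modification with Very Small Steps

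The lower bound on $\|u\|_2$ in Theorem 1 cannot simply be dropped. The following is a primal counterpart of the result of Monteiro, Adler and Resende [17] for primal-dual affine scaling.

**Theorem 5.** Take any program as in Section 2.1 and any integer $q\ge1$. Start at the analytic center and use $\|u\|_2=\alpha=1/(2Nq)$. After $N^2q^2$ steps, the gap is at most $4N^2q\,e^{-q/10}$ times its initial value.

*Proof.* After $l$ steps, let $t_l$ be the sum of the parameters $\tau$ and $\gamma_l$ the gap. Let $E^l\ge0$ be the vector of accumulated last terms of (1). At the center $A^Tw^0=0$, so

$$A^Tw^l=t_lc+A^TE^l .$$

Let $y^*$ be optimal, with slack vector $x^*$. Taking the inner product with $y^*-y^l$ gives

$$w^l\cdot x^*+t_l\gamma_l\le N+E^l\cdot x^* .$$

Since $E^l$ increases with $l$,

$$E^l\cdot x^*\le2\alpha^2\sum_{k<l}w^k\cdot x^*\le2\alpha^2l\,(N+E^l\cdot x^*).$$

For $l\le1/(4\alpha^2)=N^2q^2$, this yields $E^l\cdot x^*\le N$, and hence $t_l\gamma_l\le2N$.

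A step of local norm 1 is feasible and lowers the objective by $\|Xs\|_2$. So $\|Xs\|_2\le\gamma_l$ and $\tau\ge\alpha/\gamma_l$. It follows that

$$t_1\ge\alpha/\gamma_0,\qquad t_{l+1}\ge\Big(1+\frac\alpha{2N}\Big)t_l .$$

Substituting in $\gamma_l\le2N/t_l$ proves the bound. ∎

## 6. Extensions and Limits

### 6.1 Dikin's Unit Step

Dikin's original rule is $\|u\|_2=1$, which need not be admissible. Write every constraint of $\mathcal P_n$ twice. The center and the search directions do not change, and the unit step becomes the step $\|u\|_2=1/\sqrt2$ on $\mathcal P_n$. Theorem 1 therefore covers this rule as well.

### 6.2 Rational Starting Points

The analytic center may be irrational. The starting region in Theorem 1 contains a Euclidean ball of radius $1/D$, and hence rational points of polynomial bit length. The lower bound persists when the starting point is counted as part of the input.

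### 6.3 What Is Not Proved

The exponent $c$ in the bound $2^{L^c}$ is small, and we have not tried to optimize it. The program uses polynomially many repeated redundant constraints to place the center. The run stalls at a relative gap of $2^{-\mathrm{poly}(n)}$, an accuracy that Karmarkar's algorithm passes in polynomially many steps. We do not decide whether affine scaling can need superpolynomially many steps merely to halve the gap from the center.
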